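# 2D-Negativity: The Unavoidable Negative Atoms of Integrated Information Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated information decomposition (ΦID) splits the information that several sources carry about several targets into redundant, unique and synergistic atoms. With one target, the atoms can always be chosen nonnegative. With several targets, the definitions in use can produce negative atoms, and it has been unclear whether a better definition could avoid them. We show that none can, and we determine how much negativity is forced. Our starting point is the two-dimensional marginal contribution behind 2D-Shapley, which turns a table of mutual informations into a Bell experiment. For two sources and two targets, the least negative mass equals the largest violation of eight explicit inequalities, and it can be half of the total information. We also describe all tables that such systems can approach: they obey no linear inequalities beyond Shannon's. For $n$ sources and $n$ targets, the worst-case negative mass is $2^{n/2+O(\log n)}$ times the total information.

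## 1 Introduction

Many questions about complex systems concern where information is held and where it goes. Partial information decomposition (PID) addresses them for one target by splitting mutual information into nonnegative atoms (Williams & Beer, 2010). ΦID extends the construction to several targets (Mediano et al., 2019; 2025). It is used to analyze neural and physiological time series, where its atoms are read as amounts of information stored, copied, transferred or erased.

That reading is hard to sustain when an atom is negative. The framework leaves the choice of a *double-redundancy function* to the user, so one may hope that negative atoms are an artifact of the choices made so far.

**Example 1.** Two fair bits are updated by the controlled-NOT rule $(X_1,X_2)\mapsto(X_1,X_1\oplus X_2)$. The past determines the future, and they share two bits. *Can these two bits be divided into nonnegative ΦID atoms?*

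**Example 2.** An analyst decomposes the joint dynamics of heart rate and respiration, finds negative atoms, and tries to correct them without changing any measured mutual information. *Which measurements allow a correction, and which measurements can occur at all?*

**Example 3.** The same analysis is extended from two signals to many. *Does the negative part remain comparable to the information being decomposed?*

**Technical Challenges.** An answer must cover every possible double-redundancy function, so it cannot rely on disputed axioms of redundancy. An obstruction must also be realized by actual random variables. This is delicate because the entropies of four variables already obey infinitely many independent linear constraints (Matúš, 2007).

**Contributions.** We assume only that the atoms add up to the mutual informations they decompose.

- We prove that nonnegative decompositions exist for all systems of a given size exactly when there is one source or one target. For two of each, we give a closed formula for the least negative mass (Theorem 3.3 and Corollary 3.4).
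- For any number of sources and targets, we determine the closure of the joint range of the mutual informations between single units and whole sides. For two sources and two targets this is the entire table (Theorem 3.5).
- We determine the worst-case negativity of $n$ sources and $n$ targets up to a polynomial factor (Theorem 3.7).
- We show that negativity is forced in a family of stationary Gaussian processes, and in every reversible linear map on bits other than a relabeling. It can be exponentially large even when every unit is one bit (Section 4).

## 2 Background and Related Work

A PID has one atom for each antichain of sets of sources. Equivalently, an atom is labeled by the upward-closed family of source sets that have access to it (Gutknecht et al., 2021). A ΦID atom carries one such label for the sources and one for the targets.

Proposed double-redundancy functions include extensions of minimum mutual information and of common change in surprisal (Mediano et al., 2025), and the function of Varley (2023). None guarantees nonnegative atoms. The closest work on our question is a recent preprint (arXiv:2612.08329), which corrects the sixteen atoms of a two-unit system by constrained optimization and notes that the program may be infeasible. We are not aware of an earlier closed criterion for feasibility, or of bounds on the negativity that must remain.

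For one target, nonnegativity is known to conflict with *additional* axioms. These include the identity property (Rauh et al., 2014), the target chain rule together with identity or invariance assumptions (Finn & Lizier, 2018; Matthias et al., 2025), and a source chain rule (Gutknecht, 2026). Liardi et al. (2026) survey this literature. Example 1 uses the same XOR triple as several of these arguments and is a close relative of Finn and Lizier's example. Our results need no additional axiom, and they are quantitative.

The idea we build on comes from data valuation. Liu et al. (2023) value a block of a data matrix by a mixed second difference of a utility $h(S,F)$. They average this difference over an order of the rows and an order of the columns, and show that the row and column sums of the result are ordinary Shapley values. We apply their construction to mutual information and keep the two orders unaveraged. Cooperative games were used for single-target decompositions by Ay et al. (2020).

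The resulting object is a no-signalling box (Popescu & Rohrlich, 1994). From that theory we borrow the inequalities of Clauser & Horne (1974), the sufficiency argument of Fine (1982), and the use of signed mixtures of local boxes (Degorre et al., 2011). A similar obstruction arises in joint stochastic choice (Chambers et al., 2024).

Four of our eight inequalities are instances of Ingleton's (1971) inequality, which entropies can violate. Its largest violation relative to joint entropy is still unknown (Dougherty et al., 2011; Chang, 2026), and its stability is studied by Matveev & Romashchenko (2025) and Csirmaz (2026). We determine its largest violation relative to the information between the two sides.

## 3 When Can Information Be Split on Both Sides?

We first state the problem and explain why the one-sided construction does not extend. We then present the main results. Longer proofs are in the appendices.

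### 3.1 Problem Formulation

Let $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. A *system* consists of sources $X=(X_i)_{i\in N}$ and targets $Y=(Y_j)_{j\in M}$, with finite alphabets unless stated otherwise. Logarithms are to base 2, and $z_+=\max(z,0)$. The *table* of the system is
$$h(S,F)=I(X_S;Y_F),\qquad S\subseteq N,\ F\subseteq M .$$

Let $\mathcal A_N$ be the set of nondecreasing functions $\alpha:2^N\to\{0,1\}$ with $\alpha(\emptyset)=0$ and $\alpha(N)=1$. An *atom* is a pair $(\alpha,\beta)\in\mathcal A_N\times\mathcal A_M$, which we identify with the table $\alpha(S)\beta(F)$. For two units there are four labels:
$$\mathrm{Red}(S)=\mathbf 1[S\ne\emptyset],\qquad \mathrm{Un}_i(S)=\mathbf 1[i\in S]\ \ (i=1,2),\qquad \mathrm{Syn}(S)=\mathbf 1[S=\{1,2\}].$$

**Definition 3.1.** A *decomposition* of $h$ is a real function $\Pi$ on atoms such that
$$h(S,F)=\sum_{\alpha,\beta}\Pi(\alpha,\beta)\,\alpha(S)\,\beta(F)\qquad\text{for all }S,F. \tag{1}$$
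Its *negative mass* is $\sum(-\Pi(\alpha,\beta))_+$. The *negativity* $\nu(h)$ is the least negative mass of a decomposition of $h$. We write $\rho(n,m)$ for the supremum of $\nu(h)/I(X;Y)$ over systems with $I(X;Y)>0$.

Every ΦID satisfies (1). The double redundancy at the node $\{S\}\to\{F\}$ equals $I(X_S;Y_F)$, and the atoms at or below that node are those with $\alpha(S)=\beta(F)=1$. **A lower bound on $\nu$ therefore applies to every double-redundancy function.** Our upper bounds concern (1) alone, and further axioms may force more negativity.

Decompositions exist by Möbius inversion, and the minimum is attained because it is a linear program. Taking $(S,F)=(N,M)$ in (1) gives
$$\sum|\Pi|=h(N,M)+2\sum(-\Pi)_+ . \tag{2}$$

### 3.2 A Naive Baseline: One Side at a Time

A nondecreasing function $f:2^N\to\mathbb R$ with $f(\emptyset)=0$ satisfies
$$f(S)=\int_0^{f(N)}\mathbf 1[f(S)>s]\,ds . \tag{3}$$
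So $f$ is a nonnegative combination of labels in $\mathcal A_N$, with total weight $f(N)$. In particular, $\nu=0$ whenever $n=1$ or $m=1$.

With several targets, one could apply (3) to $h(S,\cdot)$ for each $S$, and then apply it again to each resulting coefficient as a function of $S$. The second step needs those coefficients to be nondecreasing in $S$, which the first step does not ensure. We will see that no other choice of first step can ensure it either.

### 3.3 Our Approach: Marginals Along Two Orders

#### 3.3.1 Two-Dimensional Marginals as a Bell Experiment

For $i\notin S$ and $j\notin F$, the marginal contribution of Liu et al. (2023) is
$$D_h^{ij}(S,F)=h(S\cup i,F\cup j)-h(S\cup i,F)-h(S,F\cup j)+h(S,F).$$
For the table of a system, the chain rule gives
$$D_h^{ij}(S,F)=I(X_i;Y_j\mid X_S,Y_F)\ge0 .$$
We call any real table *admissible* if it vanishes when $S$ or $F$ is empty and all its marginals are nonnegative. For such a table, information notation stands for the corresponding linear combination of entries.

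Let $\sigma$ be an order of $N$ and $\tau$ an order of $M$. Write $P_i^\sigma$ for the set of predecessors of $i$ in $\sigma$, and put
$$p_{\sigma\tau}(i,j)=D_h^{ij}(P_i^\sigma,P_j^\tau).$$
The average of these matrices over $\sigma$ and $\tau$ is the 2D-Shapley value of $h$.

**Proposition 3.2.** If $h$ is admissible, each $p_{\sigma\tau}$ is nonnegative with total $h(N,M)$. Its row sums do not depend on $\tau$, and its column sums do not depend on $\sigma$. If $h$ is an atom, $p_{\sigma\tau}$ has one nonzero entry, whose row depends only on $\sigma$ and whose column depends only on $\tau$.

*Proof.* Summing over $j$ telescopes to $h(P_i^\sigma\cup i,M)-h(P_i^\sigma,M)$, and summing this over $i$ gives $h(N,M)$. Columns are symmetric. For an atom,
$$p_{\sigma\tau}(i,j)=[\alpha(P_i^\sigma\cup i)-\alpha(P_i^\sigma)]\,[\beta(P_j^\tau\cup j)-\beta(P_j^\tau)],$$
and each label jumps exactly once along an order. ∎

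Regard $\sigma$ and $\tau$ as questions put to two separated players, and $i$ and $j$ as their answers. After normalization, a table is a no-signalling strategy and an atom is a deterministic strategy. A nonnegative decomposition is then a local hidden-variable model, so it must satisfy every Bell inequality.

#### 3.3.2 A Criterion for Two Sources and Two Targets

Let $n=m=2$, and write $i'=3-i$ and $j'=3-j$. The eight Clauser–Horne expressions become
$$
\begin{aligned}
V_{ij}&=I(X_i;Y_j)-I(X_i;Y_j\mid X_{i'})-I(X_i;Y_j\mid Y_{j'})-I(X_{i'};Y_{j'}),\\
V'_{ij}&=I(X_i;Y_j)-I(X_{i'};Y_j)-I(X_i;Y_{j'})-I(X_i;Y_j\mid X_{i'},Y_{j'}).
\end{aligned}
$$
The inequality $V_{ij}\le0$ is Ingleton's inequality.

**Theorem 3.3 (Exact negativity).** Every admissible table with $n=m=2$ satisfies
$$\nu(h)=\max_{i,j}\,\max\{0,\,V_{ij},\,V'_{ij}\}\ \le\ \tfrac12\,h(N,M).$$

The proof in Appendix A constructs an optimal decomposition explicitly.

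**Corollary 3.4.** We have $\rho(n,m)=0$ if $\min(n,m)=1$, and $\rho(n,m)\ge\rho(2,2)=\tfrac12$ otherwise.

*Proof.* The first case follows from (3). In Example 1 we have $I(X;Y)=2$ and $I(X_1;Y_1)=1$, while the other three terms of $V'_{11}$ vanish. Hence $\nu=1$. For larger sizes, add constant variables. Restricting a decomposition to the original variables sends each atom to an atom or to zero, so the negativity remains at least 1. ∎

#### 3.3.3 Representation Theory

We next ask which tables come from random variables. The *profile* of a system is the list of numbers
$$t=I(X;Y),\qquad u_i=I(X_i;Y),\qquad v_j=I(X;Y_j),\qquad w_{ij}=I(X_i;Y_j).$$
When $n=m=2$, the profile is the whole table.

**Theorem 3.5 (Representation of profiles).** Let $n,m\ge2$. Real numbers $(t,u_i,v_j,w_{ij})$ form a limit of profiles of systems if and only if
$$\max\{0,\ u_i+v_j-t\}\ \le\ w_{ij}\ \le\ \min\{u_i,v_j\}\qquad\text{for all }i,j. \tag{4}$$

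The construction, given in Appendix B, has two steps. In the first, all sources report one value and all targets report another, except on a rare event where each reports a different plausible value. This produces a small multiple of the desired profile, plus a large constant in every entry. In the second, we hide the sources in a list of decoys, which subtracts that constant.

**Corollary 3.6.** Let $n=m=2$.

1. Every homogeneous linear inequality that holds for the nine numbers $I(X_S;Y_F)$ in all systems is a nonnegative combination of the inequalities $I(X_i;Y_j\mid X_S,Y_F)\ge0$.
2. Each of the eight ratios $V_{ij}/I(X;Y)$ and $V'_{ij}/I(X;Y)$ has supremum $\frac12$.
3. If any one fixed atom is left out when counting negative mass, the worst-case ratio is still $\frac12$.

The closed entropy cone of four variables is not polyhedral (Matúš, 2007). Part 1 says that its projection onto these nine coordinates is polyhedral, and that non-Shannon inequalities impose no constraint there. Part 3 says that the negativity cannot be confined to one correction term, such as the double-redundancy atom.

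#### 3.3.4 Growth with the Size of the System

Theorem 3.5 allows an arbitrary $0/1$ matrix $(w_{ij})$ with only two bits of total information. Secret sharing then places this matrix on exponentially many pairs of subsets.

**Theorem 3.7 (Worst-case negativity).** For $2\le n\le m$,
$$\frac1{12}\binom{n}{\lfloor n/2\rfloor}^{1/2}-\frac12\ \le\ \rho(n,m)\ \le\ 2n\sqrt m\;2^{n/2}.$$
In particular, $\rho(n,n)=2^{n/2+O(\log n)}$.

Thus some systems share about two bits, yet every ΦID writes those bits as the difference of two exponentially large sums. The proof is in Appendix C.

## 4 Case Studies

The systems behind Theorems 3.5 and 3.7 have very large alphabets. This section shows that negativity is also forced in familiar models.

### 4.1 Gaussian Autoregression

Let $X_1,X_2$ be jointly Gaussian with mean zero, unit variances and correlation $\frac12$. Let $X'$ be an independent copy of $X$. For $0<\theta<1$, put
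$$Y=\theta\,(X_1,\ X_1-X_2)+\sqrt{1-\theta^2}\,X' .$$
Then $Y$ has the same law as $X$, so this is one step of a stationary autoregressive process.

Write $g(r)=-\frac12\log(1-r^2)$. Both canonical correlations equal $\theta$, so $t=2g(\theta)$ and $u_i=v_j=g(\theta)$. The pair $(X_1,Y_1)$ has correlation $\theta$, and the other three source–target pairs have correlation $\pm\theta/2$. Hence $V'_{11}=g(\theta)-3g(\theta/2)$.

Since $g$ is convex in $r^2$ and $g(0)=0$, we have $g(\theta/2)\le g(\theta)/4$. Theorem 3.3 gives
$$\nu\ge\tfrac18\,I(X;Y)\qquad\text{for every }\theta,$$
and $\nu/I(X;Y)\to\frac12$ as $\theta\to1$.

### 4.2 Binary Units

Example 1 is representative of all reversible linear dynamics on bits.

**Proposition 4.1.** Let $X$ be uniform on $\mathbb F_2^n$ and let $Y=TX$ with $T$ invertible. If $T$ is a permutation matrix, then $\nu=0$. Otherwise $\nu\ge1$.

Exponential growth also persists for binary units.

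**Proposition 4.2.** For $n=4k$ with $k\ge2$, there is a system of $n$ source bits and $n$ target bits with $\nu\ge\frac18\,2^{n/8}-\frac n2$.

Both propositions are proved in Appendix D.

## 5 Conclusion

No choice of double-redundancy function removes the negative atoms of ΦID. Along pairs of orders, two-dimensional marginals turn mutual information into a no-signalling box, and nonnegative atoms would make that box local. For two sources and two targets, this yields an exact formula that can be evaluated before any redundancy function is chosen. For larger systems, it yields the exponential rate of the worst case.

Two questions remain open here. The bounds on $\rho(n,n)$ differ by a polynomial factor. We also do not know whether every admissible table is a limit of tables of systems beyond the case of two sources and two targets, since Theorem 3.5 does not prescribe the entries for subsets of intermediate size.

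## References

- Ay, N., Polani, D., and Virgo, N. Information decomposition based on cooperative game theory. *Kybernetika*, 2020.
- Benaloh, J. and Leichter, J. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.
- Buhrman, H., Fehr, S., Schaffner, C., and Speelman, F. The garden-hose model. *ITCS*, 2013.
- Chambers, C. P., Masatlioglu, Y., and Turansick, C. Correlated choice. *Theoretical Economics*, 2024.
- Chang, J. Improved bounds on the Ingleton score of four random variables. arXiv:2610.05168, 2026.
- Clauser, J. F. and Horne, M. A. Experimental consequences of objective local theories. *Physical Review D*, 1974.
- Csirmaz, L. Revisiting the stability of the Ingleton inequality: A tropicalization-free approach. arXiv:2607.16773, 2026.
- Degorre, J., Kaplan, M., Laplante, S., and Roland, J. The communication complexity of non-signaling distributions. *Quantum Information and Computation*, 2011.
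- Dougherty, R., Freiling, C., and Zeger, K. Non-Shannon information inequalities in four random variables. arXiv:1104.3602, 2011.
- *Emergence and integration in coupled physiological systems: A non-negative information decomposition framework.* arXiv:2612.08329, 2026.
- Fine, A. Hidden variables, joint probability, and the Bell inequalities. *Physical Review Letters*, 1982.
- Finn, C. and Lizier, J. T. Pointwise partial information decomposition using the specificity and ambiguity lattices. *Entropy*, 2018.
- Gutknecht, A. J. Partial information decomposition when some sources are known: A source chain rule and a no-go theorem. arXiv:2610.33743, 2026.
- Gutknecht, A. J., Wibral, M., and Makkeh, A. Bits and pieces: Understanding information decomposition from part-whole relationships and formal logic. *Proceedings of the Royal Society A*, 2021.
- Hou, J. and Kramer, G. Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*, 2013.
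- Ingleton, A. W. Representation of matroids. In *Combinatorial Mathematics and its Applications*, 1971.
- Kaced, T. and Romashchenko, A. Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 2013.
- Liardi, A., Down, K. J. A., Blackburne, G., Neri, M., and Mediano, P. A. M. The mathematical landscape of partial information decomposition. arXiv:2603.06678, 2026.
- Liu, Z., Just, H. A., Chang, X., Chen, X., and Jia, R. 2D-Shapley: A framework for fragmented data valuation. *ICML*, 2023.
- Matthias, P. H., Makkeh, A., Wibral, M., and Gutknecht, A. J. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.
- Matúš, F. Infinitely many information inequalities. *ISIT*, 2007.
- Matveev, R. and Romashchenko, A. Structural properties of entropic vectors and stability of the Ingleton inequality. arXiv:2512.02767, 2025.
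- Mediano, P. A. M., Rosas, F. E., et al. Beyond integrated information: A taxonomy of information dynamics phenomena. arXiv:1909.02297, 2019.
- Mediano, P. A. M., Rosas, F. E., et al. Toward a unified taxonomy of information dynamics via Integrated Information Decomposition. *PNAS*, 2025.
- Popescu, S. and Rohrlich, D. Quantum nonlocality as an axiom. *Foundations of Physics*, 1994.
- Rauh, J., Bertschinger, N., Olbrich, E., and Jost, J. Reconsidering unique information: Towards a multivariate information decomposition. *ISIT*, 2014.
- Varley, T. F. Decomposing past and future: Integrated information decomposition based on shared probability mass exclusions. *PLOS ONE*, 2023.
- Williams, P. L. and Beer, R. D. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.
- Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

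# Supplementary Materials

## A Proof of Theorem 3.3

Let $V^*$ be the maximum in the statement. We prove the lower bound, the matching construction, and the bound by half of the total, in that order.

**Lemma A.1.** Each $V_{ij}$ and each $V'_{ij}$ takes only the values $0$ and $-1$ on atoms. Consequently $\nu(h)\ge V^*$.

*Proof.* For an atom, put $a=\alpha(\{i\})$, $a'=\alpha(\{i'\})$, $b=\beta(\{j\})$ and $b'=\beta(\{j'\})$. Then
$$
\begin{aligned}
V_{ij}&=ab-(1-a')b-a(1-b')-a'b',\\
V'_{ij}&=ab-a'b-ab'-(1-a')(1-b').
\end{aligned} \tag{5}
$$
For $(a,b)=(1,1),(1,0),(0,1),(0,0)$, the first expression equals, respectively,
$$-(1-a')(1-b'),\qquad b'(1-a')-1,\qquad a'(1-b')-1,\qquad -a'b'.$$
Each of these lies in $\{0,-1\}$. The second expression is the first with $a'$ and $b'$ complemented. Applying any of the eight linear functionals to (1) shows that its value is at most $\sum(-\Pi)_+$. ∎

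**Lemma A.2.** $\nu(h)\le V^*$.

*Proof.* Put $f_j(S)=h(S,\{j\})$ and $c(S)=f_1(S)+f_2(S)-h(S,M)$. For any $r:2^N\to\mathbb R$ with $r(\emptyset)=0$,
$$h(S,F)=r(S)\,\mathrm{Red}(F)+\sum_{j=1}^2(f_j-r)(S)\,\mathrm{Un}_j(F)+(r-c)(S)\,\mathrm{Syn}(F). \tag{6}$$

Call $\emptyset\to\{i\}\to N$ *path $i$*, and let $\Delta_e$ denote the increment along an edge $e$ of a path. Set
$$\ell_e=(\Delta_ec)_+,\qquad \mu_e=\min_j\Delta_ef_j .$$
Admissibility gives $0\le\Delta_ef_j\le\Delta_eh(\cdot,M)$, and hence $\ell_e\le\mu_e$. The four coefficients in (6) are all nondecreasing along $e$ exactly when $\ell_e\le\Delta_er\le\mu_e$.

Let $L_i$ and $U_i$ be the sums of $\ell_e$ and of $\mu_e$ over path $i$. Prescribed increments define a function $r$ exactly when their totals on the two paths agree.

*Case 1: the intervals $[L_1,U_1]$ and $[L_2,U_2]$ meet.* Choose increments in $[\ell_e,\mu_e]$ with equal totals on the two paths. Applying (3) to each coefficient in (6) gives a nonnegative decomposition.

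*Case 2: $\gamma=L_i-U_{i'}>0$ for some $i$.* Put $\Delta_er=\mu_e$ on path $i'$, and $\Delta_er=(U_{i'}/L_i)\,\ell_e$ on path $i$. Both totals equal $U_{i'}$. The functions $r$, $f_1-r$ and $f_2-r$ are nondecreasing, and $r-c$ is nondecreasing along path $i'$.

On path $i$, the numbers $\gamma_e=\ell_e-\Delta_er$ are nonnegative and sum to $\gamma$, and $\Delta_e(r-c)\ge-\gamma_e$. Define
$$z(\emptyset)=z(\{i'\})=0,\qquad z(\{i\})=\gamma_{\emptyset\to\{i\}},\qquad z(N)=\gamma .$$
Both $z$ and $r-c+z$ are nondecreasing. Write $r-c=(r-c+z)-z$ in (6) and apply (3). The resulting decomposition has negative mass at most $z(N)=\gamma$.

It remains to show that $\gamma\le V^*$. Expanding the positive parts and the minima, $\gamma$ is the maximum of
$$\sum_{e\in E}\Delta_ec-I(X_{i'};Y_k)-I(X_i;Y_j\mid X_{i'}) \tag{7}$$
over subsets $E$ of the two edges of path $i$ and over $j,k\in\{1,2\}$. Three kinds of choice make (7) nonpositive:

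- If $E$ is empty, this is immediate.
- If $E$ contains both edges, the first sum is $c(N)\le L_{i'}\le U_{i'}$, while the subtracted terms total at least $U_{i'}$.
- If $k=j$, the subtracted terms total $f_j(N)\ge U_i\ge L_i$.

Since $\gamma>0$, the maximum is attained with $k=j'$ and a single edge. For the first edge,
$$\Delta_ec=I(X_i;Y_j)-I(X_i;Y_j\mid Y_{j'}),$$
so (7) equals $V_{ij}$. For the second edge,
$$\Delta_ec=I(X_{i'};Y_j\mid X_i)-I(X_{i'};Y_j\mid X_i,Y_{j'}).$$
The chain rule gives $I(X_{i'};Y_j\mid X_i)-I(X_i;Y_j\mid X_{i'})=I(X_{i'};Y_j)-I(X_i;Y_j)$, so (7) equals $V'_{i'j}$. In both cases $\gamma\le V^*$. ∎

**Lemma A.3.** $V^*\le\frac12h(N,M)$.

*Proof.* Use the profile notation, and put
$$q_{ij}=t-u_i-v_j+w_{ij}=I(X_{i'};Y_{j'}\mid X_i,Y_j)\ge0 .$$
By definition, $V_{ij}$ and $V'_{ij}$ are at most $w_{ij}$. They are also at most $q_{ij}$, because
$$
\begin{aligned}
q_{ij}-V_{ij}&=q_{i'j'}+(u_{i'}-w_{i'j})+(v_{j'}-w_{ij'})\ge0,\\
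q_{ij}-V'_{ij}&=q_{ij'}+q_{i'j}+w_{i'j'}\ge0 .
\end{aligned}
$$
Finally, $w_{ij}+q_{ij}=t-(u_i-w_{ij})-(v_j-w_{ij})\le t$. ∎

The three lemmas prove Theorem 3.3.

## B Proof of the Representation Theorem

Let $\mathcal T$ be the closure of the set of tables of systems with $n$ sources and $m$ targets. We first give two operations that stay within $\mathcal T$, and then the rare-event construction.

**Lemma B.1 (Scaling).** If $h\in\mathcal T$ and $\lambda\ge0$, then $\lambda h\in\mathcal T$.

*Proof.* Taking $k$ independent copies of a system multiplies its table by $k$. Replacing all sources by an erasure symbol on one independent event of probability $1-p$ multiplies it by $p$. Combine these operations and pass to limits. ∎

The next lemma applies soft covering (Wyner, 1975) to all entries of the table at once. Its upper bound follows the Jensen argument of Hou & Kramer (2013).

**Lemma B.2 (Decoys).** If $h$ is the table of a system and $s\ge0$, then the table $(h(S,F)-s)_+$ lies in $\mathcal T$.

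*Proof.* A *block* consists of $k$ independent copies of the system. Put $L=\lceil2^{ks}\rceil$. Let $X^{(1)},\dots,X^{(L)}$ be independent source blocks, and let $J$ be an independent uniform index in $\{1,\dots,L\}$. Draw a target block $\tilde Y$ from its conditional law given the source block $X^{(J)}$. The new sources are the lists
$$\tilde X_i=(X_i^{(1)},\dots,X_i^{(L)}),$$
and the new targets are the $\tilde Y_j$. Let $\tilde h$ be the new table, and fix nonempty $S$ and $F$.

The index $J$ is independent of $\tilde Y$. Given $J$, the other blocks are independent of $(X^{(J)},\tilde Y)$. Hence $I(\tilde X_S,J;\tilde Y_F)=kh(S,F)$, which gives
$$\tilde h(S,F)\ge\big(kh(S,F)-\log L\big)_+ .$$

For the upper bound, let $r(x,y)=P(x,y)/(P(x)P(y))$, where $P$ is the law of one block of $(X_S,Y_F)$. The joint law of $(\tilde X_S,\tilde Y_F)$ has density $\frac1L\sum_l r(x_l,y)$ with respect to the product of its marginals.

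Put $R=r(X_S^{(J)},\tilde Y_F)$. Given $(J,X^{(J)},\tilde Y)$, each term $r(X_S^{(l)},\tilde Y_F)$ with $l\ne J$ has mean 1. By Jensen's inequality,
$$\tilde h(S,F)\le\mathbb E\log\Big(1+\frac RL\Big)\le1+\mathbb E\,(\log R-ks)_+ .$$
The variable $\log R$ is a sum of $k$ independent, identically distributed, bounded terms with mean $h(S,F)$. The right side is therefore at most $k\,(h(S,F)-s)_++O(\sqrt k)$.

Thus $\tilde h/k\to(h-s)_+$ as $k\to\infty$, and Lemma B.1 completes the proof. ∎

The following construction generalizes the four-atom distribution that violates Ingleton's inequality (see Dougherty et al., 2011). Perturbations by small probabilities were used to study conditional inequalities by Kaced & Romashchenko (2013).

**Lemma B.3 (Rare disagreement).** Let $n,m\ge2$, and let $\xi=(t,u_i,v_j,w_{ij})$ satisfy (4). For every $\Lambda\ge\log((n+1)(m+1))$, there are $\delta>0$, $s\ge0$ and a system whose profile is, entry by entry,
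$$s+\delta\,\big(\Lambda\xi+O(1)\big).$$
The implied constant depends only on $n$ and $m$.

*Proof.* Put
$$a_i=t-u_i,\qquad b_j=t-v_j,\qquad q_{ij}=t-u_i-v_j+w_{ij}.$$
By (4), we have $0\le q_{ij}\le\min(a_i,b_j)$ and $a_i,b_j\le t$.

Let $\delta=2^{-\Lambda(t+1)}$. Define a random pair $(Z,W)$ by setting, for $i\in N$ and $j\in M$,
$$P(*,*)=\delta,\qquad P(i,j)=\delta\,2^{\Lambda q_{ij}},\qquad P(i,0)=\delta\,2^{\Lambda a_i},\qquad P(0,j)=\delta\,2^{\Lambda b_j}.$$
These $(n+1)(m+1)$ masses are each at most $2^{-\Lambda}$, so they total at most 1. Put the remaining mass on $(0,0)$. Now define
$$X_i=\begin{cases}Z,&Z\ne *,\\ i,&Z=*,\end{cases}\qquad\qquad Y_j=\begin{cases}W,&W\ne *,\\ j,&W=*.\end{cases}$$

Since $n\ge2$, the sources disagree exactly when $Z=*$. So $X$ and $Z$ determine each other, and likewise $Y$ and $W$. The events $Z=*$ and $W=*$ coincide, so each of $(X_i,Y)$ and $(X,Y_j)$ determines $(Z,W)$. Therefore
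$$H(X_i,Y)=H(X,Y_j)=H(X,Y)=H(Z,W). \tag{8}$$

Merging a point of mass $\delta$ with a point of mass $p$ lowers entropy by
$$\delta\log(1+p/\delta)+p\log(1+\delta/p).$$
The second term lies in $[0,\delta\log e]$. If $2^{\Lambda c}\le p/\delta\le C\,2^{\Lambda c}$ with $c\ge0$, the total loss is thus $\delta(\Lambda c+O_C(1))$.

Passing from $Z$ to $X_i$ merges $*$ with $i$. Because $q_{ij}\le a_i$,
$$2^{\Lambda a_i}\le P(Z=i)/\delta\le(m+1)\,2^{\Lambda a_i}.$$
The targets are symmetric. Passing from $(Z,W)$ to $(X_i,Y_j)$ merges $(*,*)$ with $(i,j)$ and nothing else. Hence
$$
\begin{aligned}
H(X_i)&=H(Z)-\delta(\Lambda a_i+O(1)),\\
H(Y_j)&=H(W)-\delta(\Lambda b_j+O(1)),\\
H(X_i,Y_j)&=H(Z,W)-\delta(\Lambda q_{ij}+O(1)).
\end{aligned} \tag{9}
$$

Set $s=I(Z;W)-\delta\Lambda t$. The indicator of the rare event is a function of $Z$ and also of $W$, so
$$I(Z;W)\ge\delta\log(1/\delta)=\delta\Lambda(t+1),$$
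and $s\ge0$. Combining (8) and (9) with the identity $a_i+b_j-q_{ij}=t-w_{ij}$ gives
$$
\begin{aligned}
I(X;Y)&=s+\delta\Lambda t, & I(X_i;Y)&=s+\delta(\Lambda u_i+O(1)),\\
I(X;Y_j)&=s+\delta(\Lambda v_j+O(1)), & I(X_i;Y_j)&=s+\delta(\Lambda w_{ij}+O(1)).
\end{aligned}
$$
This is the claimed profile. ∎

**Proof of Theorem 3.5.** In any system, the numbers $w_{ij}$, $u_i-w_{ij}$, $v_j-w_{ij}$ and $t-u_i-v_j+w_{ij}$ equal
$$I(X_i;Y_j),\qquad I(X_i;Y\mid Y_j),\qquad I(X;Y_j\mid X_i),\qquad I(X;Y\mid X_i,Y_j).$$
They are nonnegative, so (4) is necessary.

Conversely, suppose $\xi$ satisfies (4). Take the system and the number $s$ from Lemma B.3. Apply Lemma B.2 with this $s$, and rescale by $1/(\delta\Lambda)$ using Lemma B.1. The result is an element of $\mathcal T$ with profile $(\xi+O(1/\Lambda))_+$. All entries of $\xi$ are nonnegative, so these profiles converge to $\xi$ as $\Lambda\to\infty$. ∎

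**Proof of Corollary 3.6.** For $n=m=2$, the conditions (4) are exactly the sixteen inequalities $D_h^{ij}(S,F)\ge0$. Part 1 follows from Theorem 3.5 and Farkas' lemma.

For part 2, Lemma A.3 gives the upper bound, and Example 1 attains it for $V'_{11}$. The profile
$$t=2,\qquad u_i=v_j=1,\qquad w_{11}=w_{12}=w_{21}=1,\qquad w_{22}=0$$
satisfies (4) and has $V_{11}=1$, so systems approach the ratio $\frac12$ for $V_{11}$. Relabeling gives the other six cases.

For part 3, we first check from (5) that every atom $(\alpha,\beta)$ is a zero of one of the eight functionals.

- If neither label is Syn, choose $i,j$ with $a=b=1$. Then $V_{ij}=-(1-a')(1-b')$ and $V'_{ij}=-a'b'$, and at least one of these vanishes.
- If $\alpha=\mathrm{Syn}$, then $V_{ij}=-b$ and $V'_{ij}=b'-1$. The second vanishes when $\beta=\mathrm{Red}$. Otherwise the first vanishes for some $j$.
- The case $\beta=\mathrm{Syn}$ is symmetric.

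By the proof of Lemma A.1, this functional is at most the negative mass on the other fifteen atoms. Part 2 now gives the lower bound $\frac12$, and Theorem 3.3 gives the upper bound. ∎

## C Proof of Theorem 3.7

For $K=2^k$ and $x,y\in\mathbb F_2^k$, let $\chi_{xy}=(-1)^{\langle x,y\rangle}$. We use the standard discrepancy bound for this Hadamard matrix.

**Lemma C.1.** Let $E\subseteq\mathbb F_2^k$. For any sets $S_x\subseteq N$ and $F_y\subseteq M$, every decomposition of $h$ satisfies
$$\sum|\Pi|\ \ge\ K^{-3/2}\sum_{x\in E}\ \sum_{y\in\mathbb F_2^k}\chi_{xy}\,h(S_x,F_y).$$

*Proof.* The matrix $\chi$ has operator norm $\sqrt K$. For an atom, the vectors $(\alpha(S_x))_{x\in E}$ and $(\beta(F_y))_y$ have Euclidean norm at most $\sqrt K$. So the double sum has absolute value at most $K^{3/2}$ on each atom. Now apply (1). ∎

**Lower bound.** Let $K\ge2$ be the largest power of two not exceeding $\binom n{\lfloor n/2\rfloor}$. The numbers
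$$t=2,\qquad u_x=v_y=1,\qquad w_{xy}=\tfrac12(1+\chi_{xy})$$
satisfy (4). By Theorem 3.5, there are systems $(A,B)$ with $K$ sources $A_x$ and $K$ targets $B_y$ whose profiles converge to these numbers. Fix one, and regard its alphabets as subsets of a finite cyclic group.

We compress it to $n$ sources by the usual additive secret sharing (Benaloh & Leichter, 1988). Choose distinct sets $S_x\subseteq N$ of size $\lfloor n/2\rfloor$. For each $x$, use fresh randomness to choose shares $(R_{x,i})_{i\in S_x}$ uniformly, subject to their sum being $A_x$. Let $X_i$ consist of all shares $R_{x,i}$ with $i\in S_x$. Construct $Y$ from $B$ in the same way, with independent randomness and with $F_y=S_y\subseteq M$. Units that receive no share are constant.

The vector $X$ is equivalent to $A$ together with independent uniform noise. If $x'\ne x$, then $S_{x'}\not\subseteq S_x$, so $X_{S_x}$ misses at least one share of $A_{x'}$. Hence $X_{S_x}$ is equivalent to $A_x$ together with uniform noise independent of $(A,B,Y)$. The same holds for the targets. Therefore
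$$I(X;Y)=I(A;B),\qquad h(S_x,F_y)=I(A_x;B_y).$$

Along the sequence of systems, $I(X;Y)\to2$ and
$$\sum_{x,y}\chi_{xy}\,h(S_x,F_y)\to\tfrac12(K^2+K).$$
By Lemma C.1, every decomposition has $\sum|\Pi|\ge\frac12\sqrt K-o(1)$. Equation (2) then gives
$$\rho(n,m)\ge\frac{\sqrt K}{8}-\frac12 .$$
The stated bound follows from $K>\frac12\binom n{\lfloor n/2\rfloor}$ and $8\sqrt2<12$.

**Upper bound.** Let $h$ be admissible, with $t=h(N,M)>0$. Choose independent uniform signs $\varepsilon(S)$ for nonempty $S$, and put $\varepsilon(\emptyset)=0$. Define
$$g_\varepsilon(F)=\sum_S\varepsilon(S)\,h(S,F),\qquad\text{so that}\qquad h(S,F)=\mathbb E\,[\varepsilon(S)\,g_\varepsilon(F)]. \tag{10}$$
We decompose the two factors separately.

The functions $S\mapsto2|S|\pm\varepsilon(S)$ are nondecreasing and vanish at $\emptyset$. Half their difference is $\varepsilon$. By (3), $\varepsilon$ is a signed combination of labels with total absolute weight at most $2n$.

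Put $f(F)=h(N,F)$. For every edge $e=(F,F\cup j)$ and every $S$, admissibility gives
$$0\le\Delta_eh(S,\cdot)\le\Delta_ef .$$
In particular, $\Delta_eg_\varepsilon=0$ whenever $\Delta_ef=0$. Let $\kappa_\varepsilon$ be the maximum of $|\Delta_eg_\varepsilon|/\Delta_ef$ over the remaining edges. The functions $\kappa_\varepsilon f\pm g_\varepsilon$ are nondecreasing and vanish at $\emptyset$. So $g_\varepsilon$ is a signed combination of labels with total absolute weight at most $\kappa_\varepsilon t$.

Each ratio $\Delta_eg_\varepsilon/\Delta_ef$ is a sum of at most $2^n$ independent signs with coefficients in $[0,1]$. There are at most $m2^{m-1}$ such ratios. The sub-Gaussian maximal inequality gives
$$\mathbb E\,\kappa_\varepsilon\le\sqrt{2\cdot2^n\ln(m2^m)}\le2\sqrt m\;2^{n/2}.$$

Multiplying the two signed combinations and averaging as in (10) gives a decomposition with
$$\sum|\Pi|\le4n\sqrt m\;2^{n/2}\,t .$$
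By (2), its negative mass is at most half of this.

The last assertion of the theorem follows from $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$. ∎

## D Proofs for Binary Units

**Proof of Proposition 4.1.** If $Y_{\pi(i)}=X_i$ for a permutation $\pi$, then
$$h(S,F)=\sum_i\mathbf 1[i\in S]\,\mathbf 1[\pi(i)\in F],$$
which is a nonnegative decomposition.

Otherwise some column $i_1$ of $T$ has ones in two rows $j_1,j_2$. These rows are distinct vectors, so they differ in some column $i_2$. The corresponding $2\times2$ submatrix has exactly three ones.

Let $C=N\setminus\{i_1,i_2\}$. For $S\subseteq\{i_1,i_2\}$ and $F\subseteq\{j_1,j_2\}$, put
$$h'(S,F)=h(S\cup C,F)-h(C,F)=I(X_S;Y_F\mid X_C).$$
Given $X_C$, the two targets are the image of two fair bits under that submatrix, plus a constant. So $h'$ is the table of Example 1 up to relabeling.

The linear map $h\mapsto h'$ sends an atom to $[\alpha(S\cup C)-\alpha(C)]\,\beta(F)$, which is an atom or zero. Hence $\nu(h)\ge\nu(h')=1$. ∎

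**Proof of Proposition 4.2.** We encode an inner product in the number of cycles of a graph, in the manner of the garden-hose model (Buhrman et al., 2013).

Take independent fair bits $P_{l,s}$ and $Q_{l,s}$ for $l\in\mathbb Z_k$ and $s\in\mathbb F_2$. Define $4k$ sources and $4k$ targets by
$$X_{l,s,0}=P_{l,s}\oplus P_{l+1,s},\qquad X_{l,s,1}=P_{l,s}\oplus Q_{l,s},\qquad Y_{l,s,c}=Q_{l,s}\oplus P_{l+1,s\oplus c}\quad(c\in\mathbb F_2).$$
View the fair bits as vertices, and each source or target as an edge directed from its first summand to its second. The entropy of a set of edges is its size minus the dimension of the cycle space of the underlying undirected multigraph.

For $x,y\in\mathbb F_2^k$, let
$$S_x=\{(l,s,x_l):l\in\mathbb Z_k,\ s\in\mathbb F_2\},\qquad F_y=\{(l,s,y_l):l\in\mathbb Z_k,\ s\in\mathbb F_2\}.$$
The edges of $F_y$ form a matching, and for $x\ne0$ the edges of $S_x$ form a forest. So for $x\ne0$, the entry $h(S_x,F_y)$ is the dimension of the cycle space of their union.

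In the union, every vertex has exactly one outgoing edge, so this dimension is the number of directed cycles. The walk from $P_{l,s}$ next visits a $P$-vertex at $P_{l+1,\,s\oplus x_ly_l}$. One full round therefore changes $s$ by $\langle x,y\rangle$. There are two cycles if $\langle x,y\rangle=0$, and one otherwise. Thus
$$h(S_x,F_y)=\tfrac12(3+\chi_{xy})\qquad(x\ne0).$$

Every row of $\chi$ with $x\neq0$ sums to zero. With $K=2^k$ and $E=\mathbb F_2^k\setminus\{0\}$, Lemma C.1 gives
$$\sum|\Pi|\ge K^{-3/2}\cdot\frac{(K-1)K}{2}\ge\frac{\sqrt K}{4}.$$
Since $I(X;Y)\le n$ and $\sqrt K=2^{n/8}$, equation (2) yields $\nu\ge\frac18\,2^{n/8}-\frac n2$. ∎
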